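# Learning from Conditional Distributions without Learning the Dual: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual embeddings make it possible to learn from conditional distributions with one sample from each. The price is an auxiliary function in a kernel ball of squared radius $\delta$. The original guarantee for Embedding-SGD needs $\delta^3/\epsilon^2$ samples to reach error $\epsilon$, and later analyses of min-max estimators need $\delta/\epsilon^2$ for a general bounded kernel.

We determine the exact price for the square loss in well-specified problems: the minimax sample complexity is $\Theta(\epsilon^{-2}+\delta^{2/3}\epsilon^{-4/3})$. The target can therefore be learned from polynomially fewer samples than the dual function. The lower bound holds for all estimators, already with the Gaussian kernel. The upper bound is attained by Embedding-SGD itself, once its projections are removed and its dual step size is held constant. We also determine the effect of misspecification up to the square root of a logarithm. For Lipschitz conditional distributions in dimension $d\ge4$ the sharp rate is $n^{-3/(d+2)}$, whereas estimating the conditional expectations allows only $n^{-2/(d+2)}$.

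## 1 Introduction

We study how much data is needed to learn from conditional distributions when each is sampled once. We observe $n$ independent triples $(x,y,z)$, with $z\sim p(z|x)$, and seek a function $f(z,x)=\langle f,\psi(z,x)\rangle$ in a Hilbert space $\mathcal F$ with small loss $L(f)=\mathbb E\,(y-\mathbb E[f(z,x)|x])^2$. Subtracting the noise level $\mathbb E\operatorname{Var}(y|x)$ leaves

$$R(f)=\mathbb E_x\big(\mathbb E[f(z,x)-y\mid x]\big)^2. \tag{1}$$

The problem is *well specified* if some $f^*$ in the unit ball has $R(f^*)=0$, and then $R$ is the excess loss. Two examples are:

- **Policy evaluation.** Here $x$ is a state-action pair, $z$ is the next state, and $R$ is the mean-square Bellman error.
- **Deconvolution and instrumental variables.** Here the mean of $y$ is a signal $f^*$ blurred by $p(z|x)$, and $R$ is the squared projected error.

**Challenges.** One sample gives no unbiased estimate of a squared conditional expectation. Dai et al. (2017) remove the square by introducing a dual function $u$ in a reproducing kernel Hilbert space (RKHS), subject to $\|u\|^2\le\delta$. Their Embedding-SGD has excess loss $O(\delta^{3/2}/\sqrt n+\mathcal E)$, where $\mathcal E$ is the approximation error of the dual ball. This gives $O(\epsilon^{-2})$ samples when $\delta$ is moderate. But $\delta$ usually has to grow for $\mathcal E$ to vanish, so the dependence on $\delta$ decides the rate.

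**Related work.** Conditional stochastic optimization mostly assumes repeated sampling from $p(z|x)$ (Hu et al., 2020; Şen et al., 2026). With one sample, the closest results are those of Dikkala et al. (2020) for conditional moment models and Duan et al. (2021) for Bellman errors. They bound the error by the global or localized Rademacher complexity of the dual class. This can exploit spectral decay, but for a general bounded kernel it is of order $\sqrt{\delta/n}$ and is vacuous for $n\ll\delta$.

Success without an accurate regression has precedents. Many-weak-instrument theory shows it for a fixed-dimensional parameter with fewer instruments than observations (Chao and Swanson, 2005; Mikusheva and Sun, 2022). It also occurs in estimating explained variance (Kong and Valiant, 2018) and in regularized kernel tests (Hagrass et al., 2024).

The exponent $2/3$ is known from testing closeness of discrete distributions (Batu et al., 2000; Valiant, 2011; Chan et al., 2014). Our lower bound borrows the masking of rare symbols by frequent ones from that literature, in the form used by Diakonikolas and Kane (2016). Under misspecification it also uses moment matching, following Wu and Yang (2016) and the tolerant testing bounds of Canonne et al. (2022).

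**Our approach and contribution.** We let the dual iterate stay noisy, and show that its noise is spread so evenly over directions that little of it reaches the primal iterate. For well-specified problems with $\mathcal E=0$ and a general bounded kernel, the comparison is as follows.

| | Error | Samples |
|---|---|---|
| Dai et al. (2017) | $\delta^{3/2}n^{-1/2}$ | $\delta^3\epsilon^{-2}$ |
| Rademacher bounds | $\delta^{1/2}n^{-1/2}$ | $\delta\,\epsilon^{-2}$ |
| This paper, upper and lower bounds | $n^{-1/2}+\delta^{1/2}n^{-3/4}$ | $\epsilon^{-2}+\delta^{2/3}\epsilon^{-4/3}$ |

In particular, $O(\epsilon^{-2})$ samples suffice exactly when $\delta=O(1/\epsilon)$. The algorithm makes one pass, does not know $\delta$, and allows an infinite-dimensional $\mathcal F$ and any distribution of $x$.

## 2 Preliminaries

We write $\lesssim$ for inequality up to an absolute constant, and $\|\cdot\|_2$ for the norm of $L^2(p(x))$. We call values of $x$ *contexts*.

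**Feature spaces.** Let $\mathcal H$ be an RKHS on the context space $\mathcal X$, with kernel $k$ and feature map $\phi$. Both $\mathcal F$ and $\mathcal H$ are separable, the feature maps are measurable, and $\|\psi\|,\|\phi\|,|y|\le1$. Put $\mathcal H^\delta=\{u:\|u\|^2\le\delta\}$.

**Embedding operators.** Define $S:\mathcal H\to L^2$ and $W:\mathcal F\to L^2$ by

$$(Su)(x)=u(x),\qquad (Wg)(x)=\mathbb E[g(z,x)\mid x].$$

Both have Hilbert–Schmidt norm at most one. The covariance of $\phi$ is $\Sigma=S^*S$, and the joint embedding is $C=S^*W=\mathbb E[\phi\otimes\psi]$.

**Saddle point.** Fenchel duality gives

$$\tfrac12R(f)=\max_{u\in L^2}\mathbb E\big[(f(z,x)-y)u(x)-\tfrac12u(x)^2\big].$$

The optimal dual function is $u_f=Wf-\mathbb E[y|x]$. When $y$ is a function of $x$, this is the square-loss formulation of Dai et al. (2017). Otherwise it differs only by omitting $y$ from the argument of $u$.

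## 3 Optimal Rates for Dual Embeddings

Fix $\delta\ge1$ and $\rho,\mathcal E\in[0,1]$.

**Assumption 1.** Some $f^*$ with $\|f^*\|\le1$ has $R(f^*)\le\rho$.

**Assumption 2.** For every $g\in\mathcal F$ there is $u\in\mathcal H$ with $\|u\|^2\le\delta\|g\|^2$ and $\|Wg-Su\|_2\le\mathcal E\|g\|$.

Since $Wg=(u_g-u_{-g})/2$, Assumption 2 follows from the usual dual embedding condition:

$$\text{for every }\|f\|\le1,\ u_f\text{ is within }\mathcal E\text{ of }\mathcal H^\delta\text{, uniformly on the support of }p(x). \tag{2}$$

Throughout, let

$$q=\rho+n^{-1/2}.$$

### 3.1 Sample-Optimal Algorithm

> **Algorithm 1: Embedding-SGD with a constant dual step**
>
> Set $\alpha=1/(32nq)$, $\eta=1/8$, $f_0=0$ and $u_0=0$.
>
> For $t=0,\dots,n-1$, take a fresh triple $(x_t,y_t,z_t)$ and set
>
> $$f_{t+1}=f_t-\alpha\,u_t(x_t)\,\psi(z_t,x_t),$$
>
> $$u_{t+1}=u_t+\eta\,[f_t(z_t,x_t)-y_t-u_t(x_t)]\,\phi(x_t).$$
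>
> Output $\bar f=\frac1n\sum_{t<n}f_t$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\|\bar f\|^2\lesssim1$ and

$$\mathbb E R(\bar f)\lesssim\min\Big\{1,\ q+\sqrt{\frac{\delta q}{n}}+\mathcal E^2\Big\}.$$

The algorithm uses neither $\delta$ nor $\mathcal E$, so the bound holds for the best admissible pair. The proof is in Appendices A and B. It extends the covariance argument for constant-step least squares (Bach and Moulines, 2013) to primal-dual dynamics with no spectral gap.

**An example.** Let $x$ be uniform on $D$ points, with $k(x,x')=\mathbf 1\{x=x'\}$. Take $\mathcal F=\mathbb R$, $\psi=z$ and $y=z=s_x$ for unknown signs $s_x$. Then $\rho=\mathcal E=0$ and $\delta=D$, so the error of Algorithm 1 vanishes once $n\gg D^{2/3}$.

**Proposition 2.** In this example, suppose $n\le D/8$.

1. Every estimator of $\mathbb E[z|x]$ has mean-square error at least $7/8$ for some choice of signs.
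2. The original Embedding-SGD has $\mathbb ER\ge1/4$ when started at zero, projected on $[-1,1]\times\mathcal H^\delta$, and run with common steps $\gamma_t=\gamma_0/\sqrt t$, $\gamma_0\le1$.

The proof is in Appendix D.

### 3.2 Matching Lower Bound

**Theorem 3.** Take $\mathcal X=\mathbb R$, $k(x,x')=e^{-(x-x')^2}$, $\mathcal F=\ell^2$ and $\psi(z,x)=z$. For all $n,\delta,\rho,\mathcal E$ and every possibly randomized estimator $\hat f\in\mathcal F$, there is a distribution satisfying Assumption 1 and (2), with $y$ a function of $x$, such that

$$\mathbb E R(\hat f)\gtrsim\min\Big\{1,\ q+\sqrt{\frac{\delta q}{n\log(e+n\rho^2)}}+\mathcal E^2\Big\}.$$

The proof is in Appendix C. For $\rho\le n^{-1/2}$, Theorems 1 and 3 give the minimax rate

$$\min\big\{1,\ n^{-1/2}+\delta^{1/2}n^{-3/4}+\mathcal E^2\big\}.$$

For larger $\rho$, they differ by $\sqrt{\log(e+n\rho^2)}$ in one term.

The exponent has a simple intuition. Suppose a wrong candidate has residual $\pm1$ on $\delta$ rare contexts of total probability $\epsilon$. Only contexts observed twice reveal this, and there are about $n^2\epsilon^2/\delta$ of them. Another $n$ contexts carrying pure noise produce fluctuations of order $\sqrt n$ in the repeat counts. The two balance at $\epsilon=\delta^{1/2}n^{-3/4}$.

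## 4 Applications

### 4.1 Lipschitz Conditional Distributions

Dual embeddings were motivated by continuity of $p(z|x)$ in $x$. Consider well-specified problems on $[0,1]^d$, with arbitrary $p(x)$, in which $Wg$ has a version that is 1-Lipschitz in the maximum norm for every $\|g\|\le1$.

**Corollary 4.** For fixed $d\ge4$, Algorithm 1 with a suitable kernel has $\mathbb ER(\bar f)=O(n^{-3/(d+2)})$ on this class. No estimator has a better rate, even for $\mathcal F=\mathbb R^2$.

The proof is in Appendix D.

**Remark.** Lipschitz regression has minimax squared error $n^{-2/(d+2)}$ (Stone, 1982). Estimating the conditional expectations to the accuracy in Corollary 4 would take order $n^{3/2}$ observations.

### 4.2 Reinforcement Learning

Let $V(s)=\langle f,\chi(s)\rangle$ with $\|\chi\|\le1$, rewards in $[-1,1]$, and discount $\gamma$. Take $\psi=(\chi(s)-\gamma\chi(s'))/2$ and let $y$ be half the reward. Then $4R$ is the mean-square Bellman error, and Theorem 1 applies to independent transitions from any sampling distribution.

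**Remark.** With $x=s$ and $\phi=\chi$, the iteration is gradient-TD2 (Sutton et al., 2009), up to rescaling. Under Assumptions 1 and 2 we obtain a Bellman error bound for it that involves no dimension or smallest eigenvalue.

**Remark.** On a finite $\mathcal X$, the kernel $\mathbf 1\{x=x'\}$ always satisfies Assumption 2 with $\delta=|\mathcal X|$ and $\mathcal E=0$. If the value function lies in the unit ball, $O(\epsilon^{-2}+|\mathcal X|^{2/3}\epsilon^{-4/3})$ transitions therefore suffice without a completeness assumption.

## 5 Conclusion

In well-specified square-loss problems, a dual ball of squared radius $\delta$ costs order $\delta^{2/3}$ samples at fixed accuracy, and a retuned Embedding-SGD is minimax optimal. We have not treated other losses or dependent data. For $\rho\gg n^{-1/2}$, the step size needs an upper bound on $\rho$, and the logarithmic gap remains open.

# Appendix

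## A Dissipation of the Mean Dynamics

Since $nq^2\ge1$, the step sizes satisfy

$$\alpha\le\tfrac1{32},\qquad \alpha\le\tfrac q{32},\qquad n\alpha^2\le\tfrac1{1024},\qquad n\alpha\rho\le\tfrac1{32}. \tag{3}$$

For $\theta=(e,u)\in\mathcal F\times\mathcal H$, define

$$\|\theta\|_*^2=\frac{\|e\|^2}\alpha+\frac{\|u\|^2}\eta,\qquad V(\theta)=\|\theta\|_*^2-2\langle Ce,u\rangle,$$

$$M\theta=\big(e-\alpha C^*u,\ u+\eta(Ce-\Sigma u)\big).$$

As $2|\langle Ce,u\rangle|\le\sqrt{\alpha\eta}\,\|\theta\|_*^2$, we have $\frac78\|\theta\|_*^2\le V(\theta)\le\frac98\|\theta\|_*^2$.

**Lemma 5.** For all $\theta=(e,u)$ and $h\in L^2$,

$$V(M\theta)\le V(\theta)-\|Su\|_2^2, \tag{4}$$

$$V\big(M\theta+(0,\eta S^*h)\big)\le V(\theta)-\tfrac12\|Su\|_2^2+3\|h\|_2^2. \tag{5}$$

*Proof.* Put $A=C^*u$ and $B=Ce-\Sigma u$. Both $\|A\|$ and $\|\Sigma u\|$ are at most $\|Su\|_2$. Expanding and then completing the square in $B$ gives

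$$\begin{aligned}V(M\theta)-V(\theta)&=-2\|Su\|_2^2+3\alpha\|A\|^2-\eta\|B\|^2-2\eta\langle\Sigma u-\alpha CA,B\rangle\\&\le-\big(2-3\alpha-\eta(1+\alpha)^2\big)\|Su\|_2^2.\end{aligned}$$

This proves (4). Adding $(0,\eta S^*h)$ to $M\theta$ changes $V$ by

$$2\big\langle (I-\eta SS^*)Su+\alpha\eta SCA,\ h\big\rangle+\eta\|S^*h\|^2.$$

This is at most $2(1+\alpha\eta)\|Su\|_2\|h\|_2+\eta\|h\|_2^2\le\frac12\|Su\|_2^2+3\|h\|_2^2$, which proves (5). ∎

Let $M^\dagger$ be the adjoint of $M$ for $\langle\cdot,\cdot\rangle_*$.

**Lemma 6.** For $v\in\mathcal F\times\mathcal H$, let $v_j$ be the $\mathcal H$-component of $(M^\dagger)^jv$. Then

$$\sum_{j\ge0}\|Sv_j\|_2^2\le\tfrac98\|v\|_*^2.$$

If $v=(\alpha g,0)$, then also $\sum_{j<n}\|Sv_j\|_2^2\le6n\alpha^2\|Wg\|_2^2$.

*Proof.* With $J(e,u)=(-e,u)$, direct computation gives $M^\dagger=JMJ$. So $v_j$ is the $\mathcal H$-component of $M^jJv$, and the first bound follows by telescoping (4).

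For the second, $d_j=M^jJv-Jv$ also has $\mathcal H$-component $v_j$. It satisfies $d_0=0$ and $d_{j+1}=Md_j+(0,\eta S^*h)$ with $h=-\alpha Wg$. Now telescope (5). ∎

## B Convergence Analysis: Proof of Theorem 1

### B.1 Decomposition of the iterates

Write $\psi_t,\phi_t$ for the features of the $t$-th triple, and put

$$e_t=f_t-f^*,\qquad r_t=f_t(z_t,x_t)-y_t,\qquad w=u_{f^*}.$$

Then $\|w\|_2^2\le\rho$. For a quantity $X$ computed at step $t$, let $X^\circ$ be $X$ minus its conditional mean given the earlier triples. Define $\theta'_t=(e'_t,u'_t)$ and $\theta''_t=(e''_t,u''_t)$ by $\theta'_0=0$, $\theta''_0=(-f^*,0)$ and

$$\theta'_{t+1}=M\theta'_t+\big(0,\ \eta(r_t-u'_t(x_t))\phi_t\big)^\circ, \tag{6}$$

$$\theta''_{t+1}=M\theta''_t+(0,\eta S^*w)-\big(\alpha u_t(x_t)\psi_t,\ \eta u''_t(x_t)\phi_t\big)^\circ. \tag{7}$$

By induction, $(e_t,u_t)=\theta'_t+\theta''_t$. We bound $\theta'$ in each fixed direction, and $\theta''$ in norm. For fixed $n$ all these variables are bounded, so the following are finite:

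$$\sigma^2=8+2\max_{t\le n}\mathbb E\|e_t\|^2,\qquad \nu=\max_{t\le n}\sup_{\|v\|_*=1}\mathbb E\langle v,\theta'_t\rangle_*^2.$$

### B.2 Directional bounds

The iterates at time $t$ are independent of $x_t$. Also $|r_t|\le\|e_t\|+2$ and $u'_t(x)=\langle(0,\eta\phi(x)),\theta'_t\rangle_*$. Hence

$$\mathbb E[r_t^2\mid x_t]\le\sigma^2,\qquad\mathbb E[u'_t(x_t)^2\mid x_t]\le\eta\nu. \tag{8}$$

For deterministic $v$, unrolling (6) gives

$$\langle v,\theta'_t\rangle_*=\sum_{j<t}\big[(r_j-u'_j(x_j))\,v_{t-1-j}(x_j)\big]^\circ.$$

The summands are martingale differences. By (8),

$$\mathbb E\langle v,\theta'_t\rangle_*^2\le(2\sigma^2+2\eta\nu)\sum_{j<t}\|Sv_j\|_2^2. \tag{9}$$

Lemma 6 yields $\nu\le\frac98(2\sigma^2+\nu/4)$, so $\nu\le4\sigma^2$. The prefactor in (9) is then at most $3\sigma^2$. Taking $v=(\alpha g,0)$ in the definition of $\nu$ and in (9) gives

$$\mathbb E\langle g,e'_t\rangle^2\le\min\big\{4\alpha\sigma^2\|g\|^2,\ 18n\alpha^2\sigma^2\|Wg\|_2^2\big\}.$$

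Sum the first bound over $g=W^*h_i$, where $(h_i)$ is an orthonormal basis of the closure of the range of $W$. Sum the second over an orthonormal basis of $\mathcal F$. Since $\|W\|_{\rm HS}\le1$,

$$\mathbb E\|We'_t\|_2^2\le4\alpha\sigma^2,\qquad\mathbb E\|e'_t\|^2\le18n\alpha^2\sigma^2. \tag{10}$$

### B.3 Energy bound

Let $s_t=\mathbb E\|Su''_t\|_2^2$. By (8), $\mathbb Eu_t(x_t)^2\le\sigma^2+2s_t$. Since $V$ is quadratic and the last term of (7) is centered, (5) gives

$$\mathbb EV(\theta''_{t+1})\le\mathbb EV(\theta''_t)-\tfrac12s_t+3\rho+\tfrac98\big[\alpha(\sigma^2+2s_t)+\eta s_t\big].$$

We have $\frac98(2\alpha+\eta)\le\frac14$. Therefore, for $t\le n$,

$$\mathbb EV(\theta''_t)+\tfrac14\sum_{j<t}s_j\le K:=\frac1\alpha+3n\rho+\tfrac98n\alpha\sigma^2. \tag{11}$$

By (3), $\mathbb E\|e''_t\|^2\le\frac87\alpha K\le\frac54+\frac{2\sigma^2}{1024}$. Combining this with (10),

$$\sigma^2\le8+4\Big(\frac{18\sigma^2}{1024}+\frac54+\frac{2\sigma^2}{1024}\Big).$$

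Thus $\sigma^2\le15$, $\mathbb E\|e''_t\|^2\le2$ and $K\le2/\alpha=64nq$. In particular $\mathbb E\|\bar f\|^2\lesssim1$, which gives $\mathbb ER(\bar f)\lesssim1$.

### B.4 Averaging

Bars denote averages over $t<n$. Summing the second component of (7) gives

$$S^*(W\bar e''-h)=\zeta,\qquad\text{where}\quad h=S\bar u''-w,\quad \zeta=\frac{u''_n}{\eta n}+\frac1n\sum_{t<n}\big(u''_t(x_t)\phi_t\big)^\circ.$$

By (11), Jensen's inequality and martingale orthogonality,

$$\mathbb E\|h\|_2^2\lesssim K/n+\rho\lesssim q,\qquad\mathbb E\|\zeta\|^2\lesssim K/n^2\lesssim q/n.$$

Put $m=W\bar e''$. Assumption 2 gives $m=Su+\Delta$, with $\|u\|\le\sqrt\delta\|\bar e''\|$ and $\|\Delta\|_2\le\mathcal E\|\bar e''\|$. Then $\langle m-h,m-\Delta\rangle=\langle\zeta,u\rangle$. Using $2\langle m,h+\Delta\rangle\le\|m\|_2^2+\|h+\Delta\|_2^2$, we obtain on every sample path

$$\|m\|_2^2\le\|h\|_2^2+\mathcal E^2\|\bar e''\|^2+2\sqrt\delta\,\|\bar e''\|\,\|\zeta\|.$$

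Cauchy–Schwarz gives $\mathbb E\|m\|_2^2\lesssim q+\mathcal E^2+\sqrt{\delta q/n}$.

Finally, $R(\bar f)=\|W\bar e'+m+w\|_2^2$, and $\mathbb E\|W\bar e'\|_2^2\lesssim\alpha\lesssim q$ by (10) and (3). This proves the theorem. ∎

## C Lower Bound Analysis

Let $\mathbf e_j$ denote the coordinate vectors of $\ell^2$, and write $f^{(j)}=\langle f,\mathbf e_j\rangle$.

### C.1 Hiding rare contexts among frequent ones

A *two-group instance* with amplitude $\tau$ has an anchor context and two groups of $N$ further contexts.

- At the anchor, $z=(\mathbf e_1+\mathbf e_2)/8$ and $y=1/8$.
- In group $i\in\{1,2\}$, $y=0$ and $z=\pm\mathbf e_i$. The conditional mean of $z$ is $\pm\tau\mathbf e_i$ at *active* contexts and zero at the others.

**Lemma 7.** There is an absolute constant $c_1>0$ with the following property. Let $b\ge1$ be an integer and let $\beta,\tau\in(0,1]$ and $a>0$ satisfy

$$a\le\frac1{20b},\qquad\frac{\beta n}a\ge400,\qquad\beta a\tau^2\le\frac{c_1e^b}{\sqrt n}.$$

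Put $N=\lceil n+5\beta n/a\rceil$ and fix any $2N+1$ distinct contexts. For every estimator there is a two-group instance on these contexts such that:

1. at most $500\beta n/a$ contexts are active;
2. $\min_iR(\mathbf e_i)\le40\beta ab\tau^2$, and this minimum is zero if $b=1$;
3. $\mathbb ER(\hat f)\gtrsim\beta\tau^2$.

*Proof.* **Weights.** Put $m=b-1$. For integers $|l|\le m$, define

$$a_l=a+\frac{l^2}{20b},\qquad\omega_l=\binom{2m}{m+l}\Big/\binom{2m}m,\qquad D_l=\beta na\,\frac{\omega_le^{a_l-a}}{a_l^2}.$$

Then $a\le a_l\le b/20$ and $D_0=\beta n/a$. For $l\ne0$,

$$\omega_l=\prod_{j=1}^{|l|}\Big(1-\frac{2j-1}{m+j}\Big)\le e^{-l^2/(2m)},$$

so $\omega_le^{a_l-a}\le1$. Using $\sum_{l\ne0}l^{-2}<4$, we get

$$\sum_{l\ne0}D_la_l\le80\beta nab\le4\beta n,\qquad\sum_lD_l\le5\beta n/a. \tag{12}$$

**Priors.** Give the anchor weight $200n$. Independently assign each other context a uniform sign $s_x$ and one of the following classes:

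- class $l$, with weight $a_l$, with probability $D_l/N$;
- the frequent class, with weight $b$, with probability $n/(bN)$;
- weight zero otherwise.

Let $p(x)$ be proportional to the weights. Under hypothesis $i$, the active contexts are those of odd class $l$ in group $i$ and those of even class $l$ in group $3-i$. The sign of the conditional mean at an active context is $s_x$.

By (12), each event below fails with probability at most $0.01$. The first three use Markov's inequality and the last uses Chebyshev's.

- The total weight is at most $1400n$.
- At most $500\beta n/a$ contexts are active.
- The active weight in group $i$ is at most $8000\beta nab$.
- Group $3-i$ has at least $D_0/2$ contexts of class $0$.

Call an instance *good* if all four hold. Good instances satisfy claims 1 and 2; for $b=1$ there are no odd classes. They also satisfy

$$R(f)\ge\frac{(f^{(1)}+f^{(2)}-1)^2}{7\cdot64}+\frac{\beta\tau^2}{2800}\big(f^{(3-i)}\big)^2.$$

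If $f^{(3-i)}\ge f^{(i)}$, then either $f^{(3-i)}\ge\frac14$ or $f^{(1)}+f^{(2)}\le\frac12$. On good instances, therefore,

$$f^{(3-i)}\ge f^{(i)}\quad\Longrightarrow\quad R(f)\gtrsim\beta\tau^2. \tag{13}$$

**Indistinguishability.** Suppose each context is sampled an independent Poisson number of times, with mean equal to its weight. After averaging over the prior, the data at different contexts are independent.

Let $P_{\rm ev}$ and $P_{\rm od}$ be the laws of the counts $(j,j')$ of positive and negative signs at one context, when even and odd classes respectively are active. Put $r=j+j'$ and

$$\lambda_{jj'}=\tfrac12\big[(1+\tau)^j(1-\tau)^{j'}+(1-\tau)^j(1+\tau)^{j'}\big].$$

This is an even polynomial in $\tau$ with constant term one. It equals one for $r\le1$, and $|\lambda_{jj'}-1|\le2^r\tau^2$ in general. The Poisson formula gives

$$(P_{\rm ev}-P_{\rm od})(j,j')=\frac{\beta nae^{-a}}N\cdot\frac{\lambda_{jj'}-1}{2^rj!\,j'!}\sum_l(-1)^l\omega_la_l^{r-2}.$$

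For $2\le r\le b$ the sum vanishes, since it is a $2m$-th finite difference of a polynomial in $l$ of degree at most $2m-2$. For $r>b$ its absolute value is at most $2b(b/20)^{r-2}$.

The frequent class alone gives both laws mass at least

$$\frac n{bN}\cdot\frac{e^{-b}(b/2)^r}{j!\,j'!}$$

at $(j,j')$. Since $\sum_{j+j'=r}1/(j!\,j'!)=2^r/r!$, the $\chi^2$-divergence in either direction is at most

$$\frac{n(\beta a\tau^2)^2}N\cdot\frac{4\cdot20^4e^b}b\sum_{r>b}\frac{(b/100)^r}{r!}\ \lesssim\ \frac{n(\beta a\tau^2)^2e^{-2b}}N.$$

The last step uses $(b/100)^r/r!\le(e/100)^r\le e^{-3r}$ for $r>b$.

The Kullback–Leibler divergence is at most the $\chi^2$-divergence and adds over the $2N$ contexts. For small $c_1$, Pinsker's inequality puts the two hypotheses within total variation $1/2$.

**Reduction.** By Chebyshev's inequality, the anchor ensures at least $n$ observations with probability at least $0.99$. Given the instance and the number of observations, a random ordering of them is an i.i.d. sample. Run $\hat f$ on the first $n$ and select the hypothesis with the larger coordinate.

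Under one hypothesis this test errs with probability at least $1/4$. Discarding bad instances and short samples costs at most $0.05$. Some good instance therefore has error probability at least $1/5$ with exactly $n$ observations, and (13) gives claim 3. ∎

### C.2 Proof of Theorem 3

Place the contexts at even integers. The Gram matrix has unit diagonal and off-diagonal row sums at most $2\sum_{j\ge1}e^{-4j^2}<1/2$. Hence any function $v$ on finitely many of these contexts has an interpolant in $\mathcal H$ of squared norm at most $2\sum_xv(x)^2$. Condition (2) thus holds with no approximation error whenever

$$\sum_xu_f(x)^2\le\delta/2\quad\text{for all }\|f\|\le1. \tag{14}$$

In a two-group instance, the anchor contributes at most $1/4$ to this sum, and each active context contributes at most $\tau^2$. It suffices to prove each term of the bound separately.

**The term $\rho$.** Use one context with $z=0$ and $y=\sqrt\rho/2$. Then $R\equiv\rho/4$.

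**The term $n^{-1/2}$.** Let $D=\lceil\sqrt n\rceil$, $\mu=1/(2\sqrt D)$ and $s\in\{\pm1\}^D$.

- One context has probability $1/2$, with $z=\mathbf e_0/8$ and $y=1/16$.
- Context $j\in\{1,\dots,D\}$ has probability $1/(2D)$, with $y=0$ and $z=(\mathbf e_j+\xi\mathbf e_0)/4$. Here $\xi=\pm1$ has mean $-\mu s_j$.

Condition (14) holds, and

$$R(f)=\frac{(f^{(0)}-\frac12)^2}{128}+\frac1{32D}\sum_{j=1}^D\big(f^{(j)}-\mu s_jf^{(0)}\big)^2.$$

This vanishes at $f^*=\frac12(\mathbf e_0+\mu\sum_js_j\mathbf e_j)$, which lies in the unit ball. Treating $f^{(0)}\le\frac14$ and $f^{(0)}>\frac14$ separately gives

$$R(f)\ge\frac{\mu^2}{2048D}\,\#\{j:s_jf^{(j)}\le0\}.$$

Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $3n\mu^2/(2D)\le3/8$, and hence by total variation below $1/2$. For uniform $s$, each sign is therefore missed with probability at least $1/4$. Thus $\mathbb ER(\hat f)\gtrsim\mu^2\gtrsim n^{-1/2}$ for some $s$.

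**The term $\mathcal E^2$.** For $\mathcal E>0$, apply Lemma 7 with $b=\beta=1$, $\tau=\mathcal E$ and $a$ small enough. To verify (2), interpolate the value of $u_f$ at the anchor and zero at the other contexts.

**The term involving $\delta$.** Put

$$b=\max\{1,\lceil\log(q\sqrt n)\rceil\},\qquad\delta'=\min\{\delta,nb/q\},\qquad\kappa=\min\{c_1,1/2000\}.$$

Since $b\le2\log(e+n\rho^2)$, it suffices to prove a bound of order $\sqrt{\delta'q/(nb)}$. If $\delta'<400nqb/\kappa$, this quantity is $O(q)$, which the first two terms cover. Otherwise take

$$\tau=1,\qquad\beta=\kappa\sqrt{\frac{\delta'q}{nb}},\qquad a=\sqrt{\frac{nq}{\delta'b}}.$$

Then $\beta\le1$, $a\le1/(20b)$, $\beta n/a=\kappa\delta'\ge400$ and $\beta a=\kappa q/b\le c_1e^b/\sqrt n$. So Lemma 7 applies.

At most $500\kappa\delta\le\delta/4$ contexts are active, which gives (14). If $b=1$, the instance is well specified. If $b\ge2$, then $q\le2\rho$ and $\min_iR(\mathbf e_i)\le40\kappa q\le\rho$. In both cases Assumption 1 holds, and $\mathbb ER(\hat f)\gtrsim\beta$. ∎

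## D Proofs for the Example and the Lipschitz Class

**Proof of Proposition 2.** A fresh context is unseen with probability at least $1-n/D\ge7/8$. Under uniformly random signs, every prediction at an unseen context has mean-square error at least one. This proves part 1.

For part 2, a dual step increases $\sum_x|u(x)|$ by at most $2\gamma_t$, and projection only rescales $u$ downward. Hence $\mathbb E|u_t(x_t)|\le\frac2D\sum_{j<t}\gamma_j$. The primal update then gives

$$\mathbb E|f_t|\le\frac1D\Big(\sum_{j\le n}\gamma_j\Big)^2\le\frac{4n}D\le\frac12.$$

The same bound holds for the weighted average of the iterates. Since $R(f)=(1-f)^2$, Jensen's inequality finishes the proof. ∎

**Proof of Corollary 4.** Constants here may depend on $d$.

*Upper bound.* Use the kernel

$$k(x,x')=\sum_{j=0}^m2^{j-m-1}\,\mathbf 1\{x,x'\text{ lie in the same dyadic cube of side }2^{-j}\},$$

which has $k(x,x)\le1$. Let $v=Wg$ with $\|g\|\le1$, clipped to $[-1,1]$. Let $v_j$ take on each cube of level $j$ the value of $v$ at its center, and set $v_{-1}=0$. Then $|v_j-v_{j-1}|\le2^{-j}$ and $|v-v_m|\le2^{-m}$. Writing $v_m$ as the sum of its increments gives

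$$\|v_m\|_{\mathcal H}^2\le\sum_{j=0}^m2^{m+1-j}\,2^{jd}\,4^{-j}\le4\cdot2^{m(d-2)}.$$

Theorem 1 now bounds the error by a constant times $n^{-1/2}+2^{m(d-2)/2}n^{-3/4}+4^{-m}$. Choose $2^{-m}$ within a factor of two of $h=n^{-3/(2d+4)}$. For $d\ge4$, all three terms are $O(h^2)$.

*Lower bound.* Note that $h^2\ge n^{-1/2}$ and $h^{-d}\ge n$. With $\kappa$ as in Appendix C.2, apply Lemma 7 with

$$b=\beta=1,\qquad a=\frac\kappa{h^2\sqrt n},\qquad\tau=c_dh,\qquad c_d\le\tfrac14.$$

Its conditions hold, with $n/a=h^{-d}/\kappa$ and $N=O(h^{-d})$.

Put the anchor at the origin. For small $c_d$, the other $2N$ contexts fit in $[1/2,1]^d$ at mutual distance at least $2\tau$. For $\|g\|\le1$, we have $|Wg|\le\tau$ at those contexts and $|Wg|\le\sqrt2/8$ at the anchor. Thus $Wg$ is 1-Lipschitz on the support, and it extends to the cube with the same constant. The instance is well specified, and Lemma 7 gives $\mathbb ER(\hat f)\gtrsim\tau^2\asymp n^{-3/(d+2)}$. ∎
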